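# Lower Bounds for Optimizing Offers in Centrally Committed Electricity Markets with Equal Capacities and Start-Up Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang and Sioshansi (2024) optimize a generator's two-part offer in a centrally committed electricity market by enumerating $3^T$ production schedules over a $T$-hour horizon. We determine how far such enumeration can be improved once rival generators have start-up costs. We keep the assumptions of equal capacities and a single node, and count a market clearing as one step. Up to polynomial factors, $3^T$ steps suffice if the firm's offer may change hourly (short-lived offers), and $2^T$ steps suffice if it may not (long-lived offers).

Neither base can be lowered, even to approximate the optimal profit within a factor of $2^T$. This holds unconditionally for algorithms that learn about rivals only through clearings, and for all algorithms under the strong exponential-time hypothesis. These lower bounds use rivals with hourly energy offers, some of which exceed the cap on the strategic firm's offer. With such a cap and with every firm's offer long-lived, the approximation problem remains NP-hard on markets in which one minimum cut gives a least-cost commitment. Exact optimization is NP-hard also under a cap that all firms obey.

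*Keywords:* OR in energy, bi-level optimization, unit commitment, start-up costs, computational complexity

## 1. Introduction

A generator in a centrally committed electricity market submits an energy price and a fixed hourly charge. The market operator (MO) then solves a unit-commitment problem, which determines the generator's production and revenue. Choosing the offer is therefore a bi-level problem with binary variables in its lower level. Kozanidis et al. (2013) solve a single-period version by parametric integer programming. Kostarelou and Kozanidis (2021) give exact and heuristic methods for multiple periods.

Jiang and Sioshansi (2024) consider equal capacities and uncoupled hours. They show that the strategic firm needs to consider only three production levels per hour, and they enumerate the resulting $3^T$ schedules. Costs that link the commitments of consecutive hours are among the extensions that they leave open.

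Known hardness results do not say whether enumeration is avoidable in that extension. Bendotti et al. (2019) show that unit commitment is strongly NP-hard. Grüne et al. (2025) place pricing problems with NP-hard followers at the second level of the polynomial hierarchy. Such results draw on the difficulty of the lower level, which MOs nevertheless solve daily. For a firm that has a unit-commitment solver, the question is how many times the solver must be run.

The closest works concern parametric problems with easy lower levels. Carstensen (1983) shows that a parametric minimum cut can have exponentially many breakpoints. Allman et al. (2022) obtain exponentially many cuts with two parameters that both act monotonically. Sugishita and Carvalho (2025) prove that bi-level linear pricing is NP-complete with a single price, by having the follower extract the digits of that price. These works are free to design the lower-level network or constraint matrix. In a single-node market, generators interact only through one balance constraint per hour. We know of no earlier lower bound for such markets that holds when clearing is free, or that identifies the base of the exponential.

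This paper makes three contributions.

1. The three-level property survives start-up costs. It yields algorithms that take $3^T$ steps for short-lived and $2^T$ steps for long-lived offers, up to polynomial factors (Proposition 1).
2. Both bases are optimal, unconditionally for algorithms that see rivals only through clearings, and under the strong exponential-time hypothesis (SETH) in general (Proposition 2). The hard markets have hourly rival offers, and a cap on the strategic firm that lies below some of those offers.
3. Start-up costs make the problem NP-hard even if all offers are long-lived. Under a firm-specific cap, even approximation is NP-hard, although a least-cost commitment is a minimum cut (Proposition 3). Exact optimization is NP-hard under a market-wide cap (Proposition 4).

Section 2 gives the model, and Section 3 the algorithm. Section 4 proves the matching lower bounds. Section 5 treats markets in which all offers are long-lived, with one proof deferred to the appendix. Section 6 concludes.

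## 2. Model Assumptions and Formulations

### 2.1. Model Notation

The market has a set, $\mathcal G$, of generators, each with capacity $K$, and $T$ hours with demands $D_t>0$. The strategic firm is $i\in\mathcal G$. Rival $j$ has fixed, non-negative energy offers, $b^v_{j,t}$, fixed-cost offers, $b^f_{j,t}$, and a start-up offer, $b^s_j$.

Firm $i$ has no start-up cost, so $b^s_i=0$. Its true variable and fixed costs are $c^v,c^f\ge0$. We write $v_t=b^v_{i,t}$, $f_t=b^f_{i,t}$, and $b=(v_t,f_t)_t$. Its offer must satisfy $0\le v_t\le\bar b^v$ and $0\le f_t\le\bar b^f$. A *long-lived* offer must also be constant in $t$, in which case we write $(v,f)$. A *short-lived* offer need not be. An offer that meets the applicable restrictions is *admissible*. All data are rational, and $L$ is their encoding length.

### 2.2. Model of Centrally Committed Design

With $u_{j,0}=0$ as the initial state, the MO chooses production levels, $x$, and commitments, $u$, to solve:

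$$\min\ \sum_{j,t}\Big(b^v_{j,t}x_{j,t}+b^f_{j,t}u_{j,t}+b^s_j\max\{0,u_{j,t}-u_{j,t-1}\}\Big)\tag{1}$$

$$\text{s.t. }\sum_j x_{j,t}=D_t,\qquad 0\le x_{j,t}\le Ku_{j,t},\qquad u_{j,t}\in\{0,1\};\qquad\forall j,t.\tag{2}$$

We assume that (2) is feasible. With hourly prices $\eta_t$, firm $i$'s profit, including its make-whole payment, is:

$$\max\Big\{\sum_t\eta_tx_{i,t},\ \sum_t(v_tx_{i,t}+f_tu_{i,t})\Big\}-\sum_t(c^vx_{i,t}+c^fu_{i,t}).\tag{3}$$

Without make-whole payments, only the first argument of the maximum remains. All of our results hold in both cases. With no start-up costs and long-lived offers, this is the model of Jiang and Sioshansi (2024).

### 2.3. Additional Assumptions

We adopt the following two assumptions from that work.

**Assumption 1.** *No $D_t$ is an integer multiple of $K$.*

We let $r_t=D_t-K\lfloor D_t/K\rfloor$. By Assumption 1, each hour has a *marginal* unit, whose output is strictly between $0$ and $K$. In an optimal solution, all marginal units have the same energy offer, and this offer is $\eta_t$. Equivalently, $\eta_t$ is the $\lceil D_t/K\rceil$th-lowest energy offer among committed units.

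**Assumption 2.** *Among the optimal solutions of (1)–(2), the MO selects one that maximizes firm $i$'s profit. We call such a solution preferred.*

To separate the difficulty of choosing an offer from that of solving (1)–(2), we measure effort as follows.

**Definition 1.** *A clearing takes an admissible offer and returns the optimal value of (1), together with the prices and firm $i$'s schedule in a preferred solution. Each clearing and each elementary operation counts as one step. Offers that an algorithm clears or returns have encoding length polynomial in $L$.*

## 3. Properties of and Solution Algorithm for Markets with Start-Up Costs

We begin by extending the three-level property.

**Lemma 1.** *At every admissible offer, some preferred solution has, for all $t$, $x_{i,t}\in\{0,r_t,K\}$, and $u_{i,t}=1$ exactly if $x_{i,t}>0$.*

*Proof.* Take a preferred solution and fix $u$, which fixes the prices. Suppose that firm $i$ is marginal during hour $t$, so that $v_t=\eta_t$. The $h$ committed units that offer $\eta_t$ share an output $y<hK$ with $y\equiv r_t \pmod K$. Firm $i$'s share can be anything between $\max\{0,y-(h-1)K\}\in\{0,r_t\}$ and $\min\{K,y\}\in\{r_t,K\}$. Changing this share leaves (1) unchanged and changes (3) at the constant rate $\eta_t-c^v$. Thus, one endpoint is preferred as well.

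If $x_{i,t}=0$ and $u_{i,t}=1$, optimality gives $f_t=0$. Setting $u_{i,t}=0$ then preserves optimality and the marginal units, and does not lower (3). ∎

Hereafter, clearings return solutions of this form. For a schedule $\hat x\in\prod_t\{0,r_t,K\}$, we define two linear functions of the offer:

$$A_{\hat x}(b)=\sum_{t:\hat x_t>0}(v_t\hat x_t+f_t),\qquad B_{\hat x}(b)=\sum_{t:\hat x_t=r_t}v_tr_t.$$

There are at most $3^T$ pairs $(A_{\hat x},B_{\hat x})$. For long-lived offers, the pair depends only on the *set* of hours at level $r_t$ and the *number* of hours at level $K$. Hence, the number of pairs is then at most:

$$\sum_{h=0}^T\binom Th(T-h+1)=(T+2)2^{T-1}.\tag{4}$$

Let $V(b)$ denote the optimal value of (1)–(2).

**Algorithm 1**

1. For each pair $(A,B)$, let $\mathcal F_A$ be the set of admissible offers that maximize $V-A$.
2. Find an offer that maximizes $A$ over $\mathcal F_A$ and one that maximizes $B$ over $\mathcal F_A$. Clear the market at both.
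3. Return the most profitable offer found.

**Proposition 1.** *Algorithm 1 finds an optimal offer. It takes $3^T\operatorname{poly}(L)$ steps for short-lived offers and $2^T\operatorname{poly}(L)$ steps for long-lived offers. It needs no information about rivals beyond clearings and a bound on $L$.*

*Proof.* By Lemma 1, $V$ is the minimum of finitely many affine functions, each with encoding length polynomial in $L$. A clearing at $b$ yields one of these functions that is tight at $b$. Thus, clearings give a separation oracle for the polytope $\{(b,\theta): b\text{ admissible},\ 0\le\theta\le V(b)\}$. Linear optimization over a polytope with such an oracle and polynomially sized facets, and hence over an optimal face of it, takes polynomially many steps (Grötschel et al., 1988). The step counts follow from (4).

For correctness, take any admissible offer, $b^\circ$, and a preferred solution, $(x,u)$, as in Lemma 1. Let $(A,B)$ be the pair of firm $i$'s schedule, and let $F$ be the rivals' part of (1). Then $V(b)\le F+A(b)$ for all $b$, with equality at $b^\circ$. Therefore, $\mathcal F_A$ is exactly the set of offers at which $(x,u)$ is optimal.

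On $\mathcal F_A$, the price is $v_t$ whenever $x_{i,t}=r_t$. Whenever $x_{i,t}=K$, it is the offer of a rival that is marginal in $(x,u)$. Hence, the profit from $(x,u)$ is $\max\{B(b)+C_1,A(b)\}-C_2$, or $B(b)+C_1-C_2$ without make-whole payments, for constants $C_1$ and $C_2$. At one of the two offers of Line 2, this is at least its value at $b^\circ$. By Assumption 2, the clearing at that offer yields no less. ∎

## 4. Lower Bounds That Match Algorithm 1

In this section, $q=2$ if firm $i$'s offer is long-lived and $q=3$ if it is short-lived. We encode a Boolean formula in a market so that firm $i$'s offer selects a truth assignment, and a price spike occurs if the assignment satisfies the formula. The spike does not affect the MO's cost, so clearing stays easy. The difficulty is to do this while using almost every hour for the selection.

We use two published results.

- **Detecting matrices** (Lindström, 1965; see Knop et al., 2020, Theorem 5). For each $h\ge2$, one can construct in polynomial time a 0/1 matrix with $h$ columns and $O(h/\log h)$ rows that is injective on $\{0,1,2\}^h$.
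- **Sparsification** (Impagliazzo et al., 2001; Impagliazzo and Paturi, 2001). For all $k$ and $\gamma>0$, there is a $\Delta$ with the following property. Any $k$-CNF formula with $n$ variables can be written, in $2^{\gamma n}\operatorname{poly}(n)$ time, as a disjunction of at most $2^{\gamma n}$ $k$-CNF formulas in which each variable occurs at most $\Delta$ times.

SETH states that there is no $\gamma>0$ such that $k$-SAT is solvable in $O(2^{(1-\gamma)n})$ time for every $k$. The idea of compressing constraints with detecting matrices to obtain lower bounds is taken from Knop et al. (2020).

### 4.1. A Network of Gates

Fix $k$ and $\Delta$. Let $\varphi$ be a $k$-CNF formula with $n$ variables, each occurring at most $\Delta$ times. Let $s\ge2$ be the least integer with $s\lfloor s^3\log_2q\rfloor\ge n$, and set $N=s^4=(1+o(1))n/\log_2q$. A *word* is a vector $y\in\{0,\dots,q-1\}^N$, indexed by $t=0,\dots,N-1$. We define:

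$$r_t=2^{t-N},\qquad W(y)=\tfrac12\Big(1-\sum_tr_ty_t\Big)^2\qquad\text{if }q=2;$$

$$r_t=\tfrac12,\qquad W(y)=\tfrac12\sum_t(1-r_ty_t)^2-\Big(\frac1{8N}\sum_ty_t\Big)^2\qquad\text{if }q=3.$$

A *network* consists of gates and wires. Each gate has a finite set of states, and each state has a rational weight. A wire joins two gates, and every state of either gate assigns a bit to the wire. A *configuration* selects one state per gate. It is *consistent* if every wire gets the same bit from both ends.

**Lemma 2.** *In $2^{O(s^3)}$ time, one can build a network with $O(s)$ gates, $O(s^3)$ wires per gate, $2^{O(s^3)}$ states, and weights with $\operatorname{poly}(s)$ bits, such that:*

*(a) consistent configurations correspond one-to-one to words, and that of $y$ has total weight $W(y)$;*

*(b) for each $t$, two designated gates have states that record $y_t$;*

*(c) each word encodes a truth assignment, every assignment is encoded by some word, and an output gate is in one of its designated failing states exactly if the assignment violates $\varphi$.*

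*Proof.* For $c=0,\dots,s-1$, a state of *input gate* $c$ lists the letters $y_t$ with $t=as^3+cs^2+e$, where $0\le a<s$ and $0\le e<s^2$. Read these letters as a base-$q$ number. Its lowest $\lfloor s^3\log_2q\rfloor$ bits are the values of that many variables, with surplus variables ignored.

For every other gate, a state is a bit vector on its incoming wires, and its outgoing bits are functions of that vector. The wiring is acyclic, so each word extends to exactly one consistent configuration. Weights are zero unless stated otherwise.

Each input gate sends its letters, in binary, to a *twin gate*. This gives (b). The $O(s^4)$ clauses are divided evenly among $s$ *clause gates*. Each receives the values of the variables in its clauses, and sends the output gate one bit that says whether all of those clauses hold. An output state is failing if it contains a zero. This gives (c).

If $q=3$, the first term of $W$ splits among the input gates. One more gate receives the sum of the letters of each input gate and carries the second term.

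If $q=2$, let $X=\sum_t2^ty_t$, so that $W=\frac12-2^{-N}X+2^{-2N-1}X^2$. The affine part splits among the input gates. For $X^2$, we use evaluation and interpolation as in Toom (1963). Write:

$$X=\sum_{a,c}X_{a,c}2^{as^3+cs^2},\qquad p(\xi)=\sum_{a,c}X_{a,c}2^{cs^2}\xi^a;$$

where $0\le X_{a,c}<2^{s^2}$ is known to input gate $c$. We have $X=p(2^{s^3})$, and $p^2$ has degree at most $2s-2$. Thus, $X^2=\sum_{h=1}^{2s-1}\lambda_hp(h)^2$, where the Lagrange coefficients, $\lambda_h$, do not depend on $y$.

For each $h$, add a gate that receives $Y_{h,c}=\sum_aX_{a,c}h^a$ from every input gate $c$. Because $Y_{h,c}<2^{s^2}(2s)^s\le2^{2s^2}$, each such number takes $2s^2$ wires. This gate's weight is:

$$2^{-2N-1}\lambda_h\Big(\sum_c2^{cs^2}Y_{h,c}\Big)^2=2^{-2N-1}\lambda_hp(h)^2.$$

This gives (a), and every gate has $O(s^3)$ wires. ∎

Next, we express consistency with few equations. Give each state $j$ a binary variable, $z_j$, and require that these sum to 1 within each gate. For a wire between gates $g$ and $g'$, sum $z_j$ over the states of $g$ that assign it 1 and the states of $g'$ that assign it 0. Given the gate equations, this *wire sum* lies in $\{0,1,2\}$, and it equals 1 exactly if the two ends agree.

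Greedy coloring partitions the wires into $O(s^3)$ matchings, each with $O(s)$ wires. For each matching, let $S(z)$ be its vector of wire sums, take a detecting matrix, $M$, and require $MS(z)=M\mathbf 1$. Wires of a matching share no gate, so all coefficients are 0 or 1. After dropping zero rows, we have $O(N/\log N)$ equations of the form:

$$\sum_{j\in C}z_j=d,\qquad d\ge1;\tag{5}$$

whose binary solutions are exactly the consistent configurations.

### 4.2. The Market

Set $K=\bar b^v=\bar b^f=1$ and $c^v=c^f=0$. There is one rival per state. There are also enough backup rivals, without start-up costs, to serve any demand. All rivals' fixed-cost offers are zero. Let $P_0=2^{N+2}$, and let $P$ and $Q$ be large numbers that are fixed below. There are three kinds of hours.

- **Signal hour $t=0,\dots,N-1$.** Demand is $1+r_t$. The input-gate states that record $y_t\le1$ and the twin-gate states that record $y_t=0$ offer energy at zero. All other rivals offer $P_0$.
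- **One check hour per equation (5).** Demand is $d+\frac32$. Members of $C$ offer $P$, and all other rivals offer $5P$.
- **One spike hour.** Demand is $1+1/Q$. Failing states offer $P_0$, and all other rivals offer $Q$.

Thus, $T=N+O(N/\log N)$. The start-up offer of state $j$ is its weight, $w_j$, with three adjustments:

- add $3P$ for each equation (5) in which it appears;
- add $1-P_0/Q$ if it is failing;
- subtract $P_0r_t$ for each $t$ for which it is an input-gate state with $y_t=2$.

Take an integer $\Lambda>T+2NP_0+3+\sum_j(|w_j|+NP_0+1)$, and set $P=2\Lambda$ and $Q=2^{T+1}\cdot5PT$. Every state appears in its gate's equation, so its start-up offer is positive. All numbers have $\operatorname{poly}(N)$ bits, and $L=2^{O(N^{3/4})}$.

**Lemma 3.** *At every admissible offer, every optimal solution starts exactly the states in the consistent configuration of some word. The least cost with word $y$ is:*

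$$C_0(b)+W(y)+\sum_{t:y_t>0}(f_t+v_tr_ty_t);\tag{6}$$

*where $C_0(b)$ does not depend on $y$. The prices and firm $i$'s profit are determined by $b$, $y$, and whether $y$ satisfies $\varphi$. The profit is at least $Q$ if it does, and at most $5PT$ otherwise.*

*Proof.* Let $z_j=1$ if state $j$ is ever committed. Committing these units and the backup units throughout the horizon adds no cost and permits the same dispatch, so we assume that this is done. Given $z$, the hours separate.

Firm $i$ costs at most 2 per hour, so it produces 1 during the check and spike hours. Consider a check hour, and let $\kappa=\sum_{j\in C}z_j$. The rivals' energy cost plus the associated $3P$ terms is:

$$P(d+\tfrac12)+4P\max\{0,d+\tfrac12-\kappa\}+3P\kappa.$$

This is convex in $\kappa$ and is larger by $P$ at $\kappa=d\pm1$ than at $\kappa=d$. Apart from these terms and firm $i$'s constant cost during check hours, the least cost for any $z$ lies in $(-\Lambda,\Lambda)$. Because $P=2\Lambda$, an optimal $z$ satisfies (5).

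With word $y$, exactly $2-y_t$ committed rivals offer zero during signal hour $t$. There are three cases.

- If $y_t=0$, the cost and the price are zero.
- If $y_t=1$, firm $i$ is committed, because $P_0r_t>2$. The cost is $f_t+v_tr_t$, the price is $v_t$, and firm $i$'s revenue is $v_tr_t$.
- If $y_t=2$, then $r_ty_t=1$ and firm $i$ produces 1. The price is $P_0$ and the cost is $f_t+v_t+P_0r_t$. The last term is cancelled by the start-up offer.

During the spike hour, the remaining $1/Q$ MW costs $P_0/Q$ if a failing state is committed, and costs 1 otherwise. The start-up adjustment makes the total 1 in both cases. This proves (6).

The price is $5P$ during check hours. During the spike hour, it is $Q$ if $y$ satisfies $\varphi$ and $P_0$ otherwise. Firm $i$'s as-offered cost is at most $2T<5P$, so it receives no make-whole payment. The profit bounds follow. ∎

The next lemma shows that firm $i$ can select any word, but cannot make many words optimal at once. The latter property prevents Assumption 2 from doing the search on its behalf. The use of a parabola to place exponentially many binary vectors in convex position appears in Kortenkamp et al. (1997).

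**Lemma 4.** *(a) Each word, $y^*$, is the only optimal word at some admissible offer, at which firm $i$ produces $r_ty^*_t$ during each signal hour.*

*(b) At each admissible offer, at most $2N+2$ words are optimal. They can be listed in time polynomial in $N$ and the length of the offer.*

*Proof.* (a) If $q=2$, take $f=0$ and $v=1-\sum_tr_ty_t^*\in(0,1]$. Up to a constant, (6) equals $\frac12(\sum_tr_t(y_t-y^*_t))^2$, which vanishes only at $y^*$.

If $q=3$, take $f_t=0$ and $v_t=1-y_t^*/2$. Up to a constant, (6) equals $\frac18\sum_t(y_t-y^*_t)^2$ plus a term in $[-\frac1{16},0]$. Again, $y^*$ is the only minimizer.

In both cases, $v_t>0$ whenever a zero-offer rival is committed, so firm $i$'s output is unique.

(b) Let $q=2$, and fix the number of ones in $y$. Then (6) is a strictly convex quadratic in $X$. Only the nearest such word on each side of $2^N(1-v)$ can be optimal. Binary search finds these words, because the $h$th-smallest word with a given number of ones is computable from binomial coefficients. This leaves at most $2(N+1)$ candidates.

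Let $q=3$. Then (6) is a separable function plus a strictly concave function of $\sum_ty_t$. Suppose that two distinct optimal words have the same sum. Their componentwise minimum and maximum have the same total separable cost as they do, and a strictly smaller total concave cost, which is a contradiction. Thus, each of the $2N+1$ possible sums has at most one optimal word. Dynamic programming finds a cheapest word for each sum. ∎

### 4.3. Optimality of the Two Bases

We call an offer *adequate* if it earns at least $2^{-T}$ times the optimal profit.

**Proposition 2.** *Let $q=2$ for long-lived and $q=3$ for short-lived firm-$i$ offers. Consider markets in which rivals have start-up costs and hourly energy offers, which may exceed $\bar b^v$.*

*(i) For infinitely many $T$, there is a market in which each of $q^{(1-o(1))T}$ production schedules of firm $i$ is the only optimal one at some admissible offer.*

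*(ii) Suppose that a possibly randomized algorithm learns about the rivals' offers only through clearings, and returns an adequate offer with probability at least $1/2$. For infinitely many $T$, it needs $q^{(1-o(1))T}$ clearings in the worst case.*

*(iii) Under SETH, for no $\varepsilon\in(0,1)$ does an algorithm with full access to the data find an adequate offer in $(q-\varepsilon)^T\operatorname{poly}(L)$ steps.*

*Proof.* Part (i) is Lemma 4(a), because $N=(1-o(1))T$. By Lemmata 3 and 4(a), if $\varphi$ is satisfiable, the optimal profit is at least $Q$. An adequate offer then earns more than $5PT$, so one of its optimal words satisfies $\varphi$.

For (ii), let $\varphi$ consist of $n$ unit clauses that specify a hidden assignment. The wires, weights, demands, $P$, $Q$, and (6) do not depend on this assignment, and one bound on $L$ serves for all assignments. Break remaining ties by a fixed rule on words. A clearing then gives the same answer for all hidden assignments that no optimal word encodes.

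Consider a deterministic algorithm that makes $h$ clearings. By Lemma 4(b), these and its final offer have at most $(h+1)(2N+2)$ optimal words along the run in which no spike occurs. Thus, it succeeds for at most that many of the $2^n$ hidden assignments. Averaging over random choices gives $h+1\ge2^{n-1}/(2N+2)=q^{(1-o(1))T}$.

For (iii), suppose that such an algorithm exists. Define $\gamma>0$ by $1-2\gamma=\log(q-\varepsilon)/\log q$. Given a $k$-CNF formula, sparsify it into at most $2^{\gamma n}$ formulas, and build the market of each in $2^{o(n)}$ time. By Lemmata 3 and 4(b), each clearing can be simulated in $2^{o(n)}$ time, by listing the optimal words and evaluating $\varphi$ on each.

Running the algorithm and clearing its final offer thus decides each formula in time:

$$(q-\varepsilon)^{(1+o(1))n/\log_2q}\,2^{o(n)}=2^{(1-2\gamma+o(1))n}.$$

The total time is $2^{(1-\gamma+o(1))n}$. Because $\gamma$ does not depend on $k$, this contradicts SETH. ∎

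## 5. Markets in Which All Offers Are Long-Lived

We now remove the rivals' hourly offers, so that start-up costs are the only cost feature added to the model of Jiang and Sioshansi (2024). We first design a binary quadratic function and then realize it as the MO's cost.

### 5.1. A Quadratic Function That Evaluates a Formula

Let $\varphi$ be a CNF formula with $n\ge1$ variables and $n'$ clauses, and set $m=2n+n'+1$. We use binary variables $\beta_0,\dots,\beta_m$. In order, $\beta_1,\dots,\beta_m$ consist of literal variables $a_1,\bar a_1,\dots,a_n,\bar a_n$, one variable per clause, and an output variable. Each of these has an affine form, $\psi_g(\beta,v)$:

- for $a_k$, it is $2^nv-\sum_{l<k}2^{n-l}(1-\bar a_l)-2^{n-k}-\frac14$;
- for $\bar a_k$, it is $\sum_{l<k}2^{n-l}a_l+2^{n-k}-2^nv-\frac14$;
- for a clause, it is the sum of the clause's literal variables minus $\frac12$;
- for $\beta_m$, it is the sum of the clause variables minus $(n'-\frac12)$.

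The first two forms extract the digits of a price, as Sugishita and Carvalho (2025) do with a linear program. Keeping both literals ensures that each form involves only earlier variables, with non-negative coefficients.

Let $\Gamma$ be the sum of the absolute values of all coefficients and constants in these forms. Set $\delta=1/(8m\Gamma)$ and $\zeta=\delta^m/16$. For real $v$ and $\mu$, define:

$$J(\beta)=-\sum_{g=1}^m\delta^g\beta_g\psi_g(\beta,v)+\mu\sum_{g=0}^m\beta_g-\zeta\beta_m(1+\beta_0).\tag{7}$$

We say that $\beta$ is *accepting* if $\beta_0=0$ and $\beta_m=1$.

**Lemma 5.** *(a) If an accepting vector minimizes $J$ for some $v$ and $\mu$, then $\varphi$ is satisfiable.*

*(b) Let $\mu=2\zeta$ and $v=(X+\frac12)/2^n$, for an integer $X$ with $0\le X<2^n$. Then $J$ has a unique minimizer. In it, $a_1,\dots,a_n$ are the binary digits of $X$, and it is accepting exactly if these digits satisfy $\varphi$.*

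*Proof.* Raising $\beta_0$ from 0 to 1 changes $J$ by $\mu-\zeta\beta_m$. For $g\ge1$, raising $\beta_g$ changes $J$ by $-\delta^g(\psi_g+\theta_g)+\mu_g$. Here, $\theta_g\in[0,\frac18]$ collects the effect on later forms. Moreover, $\mu_g=\mu$ if $g<m$, and $\mu_m=\mu-\zeta(1+\beta_0)$.

(a) At an accepting minimizer, $\mu\ge\zeta$, so every $\mu_g\ge0$. Hence, $\beta_g=1$ implies $\psi_g\ge-\frac18$. The forms of $a_k$ and $\bar a_k$ sum to:

$$\sum_{l<k}2^{n-l}(a_l+\bar a_l-1)-\tfrac12.$$

By induction on $k$, this sum is at most $-\frac12$, and so $a_k+\bar a_k\le1$. Because $\beta_m=1$, every clause variable equals 1. Thus, every clause has a literal variable equal to 1, and these literals do not conflict.

(b) Every minimizer has $\beta_0=0$, and $0\le\mu_g\le\delta^g/8$. Hence, $\beta_g=1$ if $\psi_g\ge\frac14$, and $\beta_g=0$ if $\psi_g\le-\frac14$.

Suppose that the first $k-1$ pairs of literal variables hold the leading digits of $X$ and their complements. The integer $d=X-\sum_{l<k}2^{n-l}a_l-2^{n-k}$ is non-negative exactly if the $k$th digit is 1. The forms of $a_k$ and $\bar a_k$ equal $d+\frac14$ and $-d-\frac34$, so the $k$th pair is correct too. The clause and output forms have absolute value at least $\frac12$, and they evaluate $\varphi$. ∎

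### 5.2. The Market

Expand the first term of (7) as:

$$\sum_g(\alpha_g+\alpha'_gv)\beta_g-\sum_{g<h}\omega_{\{g,h\}}\beta_g\beta_h.$$

Then $|\alpha_g|,|\alpha_g'|\le\frac18$, and the $\omega$s are non-negative and sum to at most $1/(8m)$. All coefficients that involve index 0 vanish. Number the $\Pi=m(m+1)/2$ pairs of indices by $\ell=1,\dots,\Pi$, with $\{0,m\}$ last. For a parameter $Q\ge1$, let:

$$e=\frac{\zeta}{Q},\qquad\tau_g=\sum_{\ell\ni g}\ \sum_{\ell'<\ell}2\omega_{\ell'}\in[0,\tfrac14],\qquad\rho_g=\frac{10-\tau_g-\alpha_g}{20}\in(0,1).$$

Again, $K=\bar b^v=\bar b^f=1$ and $c^v=c^f=0$. The horizon consists of blocks $g=0,\dots,m$. Consecutive blocks are separated by *gaps* of $20(m+1)$ hours with demand $\frac12$. Block $g$ has the following $m+2$ hours.

- One *pair hour* for each pair $\ell\ni g$. Its demand is $2\ell+\frac52$ if $\ell<\Pi$. For $\ell=\Pi$, it is $2\Pi+2+e$ in block 0 and $2\Pi+2+3e$ in block $m$.
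- One *tuning hour*, with demand $2+\rho_g$.
- One *sensing hour*, with demand $\frac12-\alpha'_g$, which is neither first nor last in the block.

We call pair and tuning hours *high*, and all other hours *low*. Note that $T=\Theta(m^2)$ does not depend on $Q$.

One rival, the *link unit*, has energy offer 0, fixed-cost offer 10, and start-up offer $90m+71$. The other rivals, the *stack units*, are defined by the concave function:

$$\Phi(E)=80E+20\min\{E,E^*\}+\sum_{\ell<\Pi}2\omega_\ell\min\{E,2(\Pi-\ell)+\tfrac12\}+Q\min\{E,2e\};\tag{8}$$

where $E^*=2\Pi+\sum_g\rho_g$. For each linear piece, $b^s+b^vE$, of $\Phi$ on $E\ge0$, there are $2\Pi+3$ stack units with start-up offer $b^s$, energy offer $b^v$, and no fixed cost. Units of the first piece, the *peakers*, offer more than $Q$. All other stack units offer between 80 and 101.

**Lemma 6.** *At any admissible long-lived offer, every optimal solution keeps the link unit off during the gaps. During block $g$, it keeps the link unit either on throughout ($\beta_g=1$) or off throughout ($\beta_g=0$). Up to a term that does not depend on $\beta$, the least cost with pattern $\beta$ is $J(\beta)$ with $\mu=1-f-v/2$. In an optimal solution, firm $i$ earns at least $Q$ if $\beta$ is accepting, and at most $101T$ otherwise.*

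The appendix proves Lemma 6.

### 5.3. Hardness

**Proposition 3.** *Consider markets in which all offers are long-lived, rivals have start-up costs, and rivals' offers may exceed the caps on firm $i$.*

*(i) It is NP-hard to approximate firm $i$'s optimal profit within a factor of $2^T$. This holds for every rule for selecting among optimal solutions of (1)–(2), and on markets in which one minimum cut yields such a solution at every admissible offer.*

*(ii) For infinitely many $T$, there is such a market in which each of $2^{\Omega(\sqrt T)}$ schedules of firm $i$ is the only optimal one at some offer.*

*Proof.* Take $Q=2^{T+8}T$. The market is built in polynomial time. If $\varphi$ is unsatisfiable, Lemmata 5(a) and 6 bound the profit by $101T$ at every offer and every optimal solution.

If the digits of $X$ satisfy $\varphi$, take $v=(X+\frac12)/2^n$ and $f=1-v/2-2\zeta$. This offer is admissible and has $\mu=2\zeta$. By Lemmata 5(b) and 6, every optimal solution gives a profit of at least $Q>2^T\cdot101T$.

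All quadratic coefficients of $J$ are non-positive, so minimizing $J$ is a minimum-cut problem (Picard and Ratliff, 1975). The appendix gives the least-cost solution for each $\beta$ explicitly. This proves (i).

For (ii), take a formula with no clauses, so that $T=\Theta(n^2)$. The $2^n$ offers above give distinct patterns. At these offers, firm $i$ produces during the sensing hour of block $g$ exactly if $\beta_g=0$. ∎

Both parts of the offer are needed here. Every linear coefficient of $J$ is strictly decreasing in both $f$ and $v$. If either one is held fixed, the uniquely optimal patterns are therefore nested (Gallo et al., 1989), and there are at most $m+2$ of them.

Finally, we show that exact optimization does not become easy when firm $i$ may offer as much as any rival.

**Proposition 4.** *With long-lived offers and rival start-up costs, computing firm $i$'s optimal profit is NP-hard even if all rivals' energy and fixed-cost offers obey the caps $\bar b^v$ and $\bar b^f$.*

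*Proof.* Take the market above, with $T_0$ hours and $Q=102T_0$. Set both caps equal to the peakers' energy offer, $\bar p$. Add two rivals with energy offer 8 and no other cost, and raise the demand of every high hour by 2. Append $T_1=\lceil\bar p\rceil T_0$ hours with demand $\frac32$. During the appended hours, stack units are idle. The link unit is off, because it costs 10 and saves at most 8 per hour.

If $f+v>8$, firm $i$ produces nothing and is paid nothing for the appended hours. Its profit is at most $2\bar pT_0<8T_1$.

If $f+v\le8$, each appended hour adds at most 8 to either argument of the maximum in (3). It adds exactly 8 to the first if $f+v<8$. The proof of Lemma 6 applies to the first $T_0$ hours, with the new rivals at full output during high hours. The only change is that a low hour without the link unit now costs $\min\{f+vD_t,8D_t\}\le5$. The gap argument still holds, because $5\cdot20(m+1)>90m+71$.

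Raising $\beta_0$ now changes the cost by $1-\min\{f+v/2,4\}-\zeta\beta_m$. Thus, an accepting optimal pattern requires $f+v/2\le1$. Whenever this inequality holds, $f+vD_t\le\frac54<8D_t$ during all low hours, so the cost is again given by $J$.

By Lemma 5, the optimal profit is at least $8T_1+102T_0$ if $\varphi$ is satisfiable, and at most $8T_1+101T_0$ otherwise. ∎

## 6. Concluding Remarks

Start-up costs leave the three-level property of Jiang and Sioshansi (2024) intact, so offers can still be optimized by enumeration. With hourly rival offers and a firm-specific cap, the best possible base is 3 for short-lived and 2 for long-lived offers. This is unconditional for methods that rely on clearings alone, and it holds under SETH otherwise. The difference arises because a long-lived offer values all full-output hours alike. Because clearings are free in these bounds, a faster unit-commitment solver does not remove the exponential growth.

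The results have limitations. They are worst-case statements, and the constructions use data of exponential precision. Section 4 also uses $2^{O(T^{3/4})}$ rivals. Proposition 4 removes the firm-specific cap only for exact optimization, and does not claim that clearing is easy at every offer. All of the lower bounds rely on start-up costs, so they do not apply to the model with uncoupled hours.

When every firm's offer is long-lived, we do not determine the base. In that case, the largest number of uniquely inducible schedules lies between $2^{\Omega(\sqrt T)}$ and $(T+2)2^{T-1}$. The upper bound follows from (4), because two such schedules cannot share the function $A$.

## Appendix A. Proof of Lemma 6

*Commitment of the link unit.* Firm $i$ costs at most 2 per hour, while stack units cost at least 80 per MWh. During a high hour, demand exceeds 2. Thus, firm $i$ produces 1, as does the link unit if it is on. During a low hour, demand lies in $[\frac38,\frac58]$ and stack units are idle. Apart from the link unit's own costs, such an hour costs 0 if the link unit is on, and $f+vD_t$ otherwise.

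Switching the link unit off throughout a gap saves at least 8 for each hour during which it was on. This adds a start-up only if it was on throughout the gap, in which case the saving is at least $160(m+1)>90m+71$. Hence, it is off during gaps.

Suppose that it is on during some, but not all, hours of a block. Switching it on throughout the block adds no start-up. Each added high hour saves at least $80-10$, and an added sensing hour costs at most 10. If only the sensing hour is added, a start-up is saved. The cost falls in every case, so optimal solutions have the stated form.

*Cost of the stack units.* We use the classical screening-curve argument (Stoft, 2002). Stack units supply $R_t=D_t-1-\beta_g$ during the high hours of block $g$. The energy in the $k$th unit slice of this load is:

$$E_k=\sum_{t\text{ high}}\min\{1,\max\{0,R_t-k+1\}\};$$

which is non-increasing in $k$. Sort the started stack units by energy offer. Their cheapest dispatch gives energy $E_k$ to the $k$th unit, so their cost is at least $\sum_k\Phi(E_k)$. This bound is attained by serving each non-empty slice with its own unit, from a piece of $\Phi$ that is active at $E_k$. Hence, in an optimal solution, the $k$th unit belongs to such a piece whenever $E_k>0$.

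Let $\sigma_\ell$ be the sum of the two $\beta$s of pair $\ell$. The demands give:

$$E_1=2\Pi+\sum_g\big(1-\beta_g(1-\rho_g)\big)\ \ge\ E^*\ \ge\ E_2=2\Pi+\sum_g\rho_g(1-\beta_g);$$

$$E_{2\ell+1}=2(\Pi-\ell)+2-\frac{\sigma_\ell}2,\qquad E_{2\ell+2}=2(\Pi-\ell)+1-\frac{\sigma_\ell}2;\qquad\forall\ell<\Pi;$$

$$E_{2\Pi+1}\ge4e,\qquad E_{2\Pi+2}=e(1-\beta_0)+3e(1-\beta_m);$$

and all later slices are empty. We sum each term of (8) over $k$, dropping constants.

1. The first term gives $80\sum_tR_t$, which contributes $-80(m+1)\sum_g\beta_g$.
2. The second term is constant for $k=1$ and linear for $k\ge2$. It contributes $-20\sum_g(m+\rho_g)\beta_g$.
3. The term of pair $\ell=\{g,h\}$ is constant for $k\le2\ell+1$. For $k=2\ell+2$, it contributes $-\omega_\ell\beta_g\beta_h$. For $k>2\ell+2$, it is linear and contributes $-2\omega_\ell\sum_{\ell'>\ell}\sigma_{\ell'}$. Summed over $\ell$, these linear parts equal $-\sum_g\tau_g\beta_g$.
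4. The last term varies only for $k=2\Pi+2$, where it equals $2\zeta-\zeta\beta_m(1+\beta_0)$.

*Total cost.* During block $g$, the link unit costs $(100m+91)\beta_g$, and the sensing hour costs $(1-\beta_g)(f+v/2-\alpha_g'v)$. Firm $i$'s other costs are constant. Leaving aside item 4, the linear coefficient of $\beta_g$ is:

$$100m+91-80(m+1)-20(m+\rho_g)-\tau_g-f-\frac v2+\alpha'_gv=\alpha_g+\alpha'_gv+\Big(1-f-\frac v2\Big).$$

Together with item 4 and the quadratic terms of item 3, this gives (7).

*Profit.* The peakers' piece is active only for $E\le2e$, and it is the only active piece for $0<E<2e$. A slice has $0<E_k\le2e$ exactly if $k=2\Pi+2$ and $\beta$ is accepting, in which case $E_k=e$.

If $\beta$ is accepting, only $2\Pi+1$ started stack units are not peakers. Block 0's hour for pair $\Pi$ has $R_t=2\Pi+1+e$, so a peaker produces. The price then exceeds $Q$, while firm $i$ produces 1.

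If $\beta$ is not accepting, no peaker produces, so every price is at most 101. Both arguments of the maximum in (3) are then at most $101T$. ∎
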